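# Converse Stability Theorems for Classes of Mathematical Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a class of continuous constraint functions whose arguments range over a compact metric space. Call the class stable if, for every finite and strictly feasible system built from it, with any variables and right-hand sides, the strict solutions are dense among the solutions. Greenberg and Pierskalla identified this closure property with lower semicontinuity of the feasible set, and they derived it from explicit quasiconvexity or from strict monotonicity on a semilattice. We prove two converses.

First, the basic linear relaxation is exact for every stable class, even with infinitely many constraints. Hence, for a finite stable class, feasibility can be decided to any fixed tolerance in polynomial time.

Second, let the variables range over a compact interval, and let the class consist of $C^\infty$ functions, include bounds, and satisfy a linking condition on first derivatives. Then the relaxation is exact iff one change of scale makes all the functions quasiconvex, or all feasible sets are closed under maximum, or all are closed under minimum. In the remaining case, approximate feasibility is NP-hard, provided that some function has three nonzero partial derivatives at one point. No linear constraints other than bounds are assumed.

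**Key Words.** Stability of mathematical programs, hidden convexity, linear relaxation, constraint satisfaction, disjunctive constraints, computational complexity.

## 1. Introduction

A model is usually assembled from a small stock of constraint functions. Each function is used many times, with different variables and right-hand sides, and the result has the form

$$\text{P: minimize } t_0(x) \text{ over } x\in D^n,\quad\text{subject to } t_\gamma(x)\le b_\gamma,\ \gamma\in\Gamma,$$

where each $t$ is a function from the stock applied to some of the variables. Since the objective can be treated as one more constraint, we discuss only systems of inequalities.

Greenberg and Pierskalla (Ref. 1), extending work of Evans and Gould (Ref. 2), determined when the feasible set of such a system responds continuously to perturbations. For intersections of constraints they gave two sufficient conditions, one based on quasiconvexity and one on a semilattice order. Part of their motivation was the expectation that a stable program can be solved reliably by a computer. Two questions follow. Are convexity and order the only sources of stability? Does stability itself make a program solvable?

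Little can be deduced from the stability of one program. A continuous function on $D^n$ has only countably many local minimum values, so any finite, strictly feasible system becomes stable after an arbitrarily small shift of its right-hand sides. We therefore ask what follows if *every* strictly feasible system built from the stock is stable.

Section 3 shows that a standard linear relaxation is then exact. This requires only that $D$ be compact and the functions continuous. Section 4 treats smooth functions of real variables, under a linking condition which lets a restriction on one variable be passed to another. There, convexity after a change of scale and the two lattice operations are the only sources of exactness, and hence of stability. Section 5 shows that the other linked classes are NP-hard if some member has three nonzero partial derivatives at one point. Section 6 considers unions. The proofs are in the Appendix.

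Several authors have studied a single program whose local minima are global. Zang and Avriel (Ref. 3) related this property to lower semicontinuity of level sets. Martin (Ref. 4) characterized the programs whose Kuhn–Tucker points are all optimal. Zhou and Low (Ref. 5) gave conditions under which a program has both an exact convex relaxation and no spurious local optima. For a class of programs, we deduce exactness from the absence of spurious local minima. Convexity after a change of variables has long served as a sufficient condition (see Ben-Tal, Ref. 6); here it is a conclusion.

Classifying problems by their stock of constraints is the method of Schaefer (Ref. 7). The closest results for real variables, due to Bodirsky, Jonsson, and von Oertzen (Ref. 8) and to Miltzow and Schmiermann (Ref. 9), assume that $x+y=z$ is in the stock. That constraint fixes in advance the coordinates in which convexity is measured. Without it the coordinates have to be constructed, and this is the main task of Section 4.

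## 2. Background and Notation

Let $D$ be a nonempty compact metric space, and give $D^n$ the maximum metric. A *class* $\mathcal F$ is a set of continuous functions $f:D^r\to E^1$, where $r$ may depend on $f$. A *term* is a function

$$t(x)=f(x_{i_1},\ldots,x_{i_r}),\qquad f\in\mathcal F,\quad x\in D^n,$$

in which indices may be repeated. A *system* is a family $g=\{g_\gamma\mid\gamma\in\Gamma\}$, where $g_\gamma=t_\gamma-b_\gamma$ for a term $t_\gamma$ and a real number $b_\gamma$. It is *finite* if $\Gamma$ is finite. Its sets of solutions and strict solutions are

$$\sigma(g)=\{x\mid g_\gamma(x)\le0,\ \gamma\in\Gamma\},\qquad \sigma^0(g)=\{x\mid g_\gamma(x)<0,\ \gamma\in\Gamma\}.$$

We write $g-\epsilon$ for the system with every right-hand side raised by $\epsilon$. By compactness, an open set containing $\sigma(g)$ contains $\sigma(g-\epsilon)$ for some $\epsilon>0$. In particular, $g$ has a solution if $g-\epsilon$ has one for all $\epsilon>0$.

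The class $\mathcal F$ is *stable* if

$$\operatorname{cl}\sigma^0(g)=\sigma(g)$$

for every finite system $g$, in any number of variables, with $\sigma^0(g)\ne\varnothing$. By shifting the right-hand sides, one sees that this holds iff every local minimizer of $\max_\gamma g_\gamma$ is global, for every finite system $g$.

A *relaxed solution* of $g$ consists of Borel probability measures $\mu_1,\ldots,\mu_n$ on $D$ and one further measure for each constraint. For the constraint $f(x_{i_1},\ldots,x_{i_r})\le b$, this is a probability measure on $\{u\in D^r\mid f(u)\le b\}$ with marginals $\mu_{i_1},\ldots,\mu_{i_r}$. These conditions are linear, and they form the *basic linear relaxation*. The class is *exact* if every system, finite or infinite, that has a relaxed solution has a solution.

A *mean of order $k$* for $\mathcal F$ is a map $m:D^k\to D$, invariant under permutations of its arguments, such that

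$$f\bigl(m(u^1,\ldots,u^k)\bigr)\le\max_j f(u^j),\qquad f\in\mathcal F,\quad u^1,\ldots,u^k\in D^r.$$

Here $m$ is applied coordinatewise. It need not be continuous or idempotent.

For a finite class and a rational $\epsilon>0$, let $Q(\mathcal F,\epsilon)$ be the following problem. Given a finite system with rational right-hand sides, answer yes if $\sigma(g)\neq\varnothing$ and no if $\sigma(g-\epsilon)=\varnothing$. In other cases either answer is allowed.

The following earlier results form the background.

(1) If $D$ lies in a Euclidean space and $g$ is finite and strictly feasible, then the feasible set is lower semicontinuous under uniform perturbations of $g$ iff $\operatorname{cl}\sigma^0(g)=\sigma(g)$ (Ref. 1, Theorems 3.1 and 3.2).

(2) For constraints on a finite domain, the basic linear relaxation decides feasibility iff the constraints are preserved by symmetric operations of all orders (Kun et al., Ref. 10).

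(3) Constraints on a finite ordered domain that are closed under maximum can be solved in polynomial time (Jeavons and Cooper, Ref. 11).

(4) Linear programming becomes NP-hard when one adjoins a semialgebraic relation that omits an interval of the segment between two of its rational points (Ref. 8). Addition, together with suitable curved constraints, gives completeness for the existential theory of the reals (Ref. 9). These results concern exact feasibility and fixed relations, whereas ours concern approximate feasibility and arbitrary right-hand sides.

Our proofs do not depend on (1)–(4). Besides Farkas' lemma and Tychonoff's theorem, they use the following standard facts.

- The critical values of a real $C^\infty$ function on an open subset of $E^r$ have measure zero (Sard, Ref. 12).
- Commuting continuous affine self-maps of a nonempty compact convex set in a Hausdorff topological vector space have a common fixed point (Markov–Kakutani; see Ref. 13).
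- Linear programming and 2-SAT are solvable in polynomial time, and 3-SAT with three distinct variables in each clause is NP-complete.

## 3. Stable Classes on a Compact Domain

A system is *invariant* under a group $G$ of permutations of its variables if $G$ maps its set of constraints to itself. A convex invariant system has an invariant solution if it has any solution, because one can average. Stability gives the same conclusion where no averaging is available.

**Lemma 3.1.** Let $\mathcal F$ be stable, and let $g$ be a finite system that is invariant under $G$. If $\sigma(g)\ne\varnothing$, then $g$ has a solution that is constant on each orbit of $G$.

The next lemma carries one direction of (2) over to compact domains, by the usual rounding argument.

**Lemma 3.2.** A class that has means of all orders is exact.

Together they give the first converse theorem.

**Theorem 3.1.** Every stable class on a compact metric space has means of all orders and is exact.

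Compactness cannot be dropped. Let $D$ be the unit sphere of an infinite-dimensional Hilbert space, and let $\mathcal F$ consist of the inner product. Given a solution $x$ and a strict solution $y$ of a finite system, rotate $y$ so that its components are orthogonal to those of $x$. Then $\sqrt{1-\tau}\,x+\sqrt\tau\,y$ is a strict solution for $0<\tau<1$, so the class is stable. However, the system

$$\langle x_i,x_j\rangle\le-1,\qquad 1\le i<j\le3,$$

has no solution, although it has a relaxed solution carried by two antipodal points. By Theorem 3.1, this system also shows that the class is unstable on every finite-dimensional sphere.

**Theorem 3.2.** If $\mathcal F$ is finite and exact, and in particular if it is finite and stable, then $Q(\mathcal F,\epsilon)$ is solvable in polynomial time for each fixed $\epsilon>0$.

The algorithm solves one finite linear program and needs no knowledge of the means. If $D$ is a cube and the functions are Lipschitz, the size of this program is also polynomial in $1/\epsilon$.

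## 4. Smooth Classes on an Interval

Now let $D$ be a compact interval, taken to be $[0,1]$ except in the examples. A class is *smooth* if its members are $C^\infty$ on their closed cubes and it contains the functions $x$ and $-x$. Thus a system may bound a variable or fix it at a constant.

A *section* is obtained from a member by fixing some of its arguments (possibly none) in $(0,1)$ and listing the others in any order. A section $p$ of two variables has *sign* $(\alpha,\beta)\in\{+,-\}^2$ at a point if

$$\alpha\,\partial_1p>0\quad\text{and}\quad\beta\,\partial_2p>0$$

there. Signs of sections of three variables are defined in the same way. A sign *occurs* if some section has it at an interior point.

A *link* is a section of two variables that has one sign throughout $D^2$. A smooth class is *linked* if it has a link of sign $(+,-)$, or links of both signs $(+,+)$ and $(-,-)$. For example, it is enough that one member have one partial derivative positive everywhere and another negative everywhere.

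A *scale* is a function $\varphi:D\to E^1$ with a positive Lipschitz derivative. We say that $f$ has a property *in the scale $\varphi$* if $f(\varphi^{-1}(u_1),\ldots,\varphi^{-1}(u_r))$ has it. Let $\vee$ and $\wedge$ denote coordinatewise maximum and minimum, and consider three conditions.

**(a)** There is one scale in which every member of $\mathcal F$ is quasiconvex.

**(b)** $f(u\vee v)\le\max\{f(u),f(v)\}$ for all $f\in\mathcal F$ and all $u,v$.

**(c)** $f(u\wedge v)\le\max\{f(u),f(v)\}$ for all $f\in\mathcal F$ and all $u,v$.

Conditions (b) and (c) say that all feasible sets are closed under $\vee$ and under $\wedge$, respectively. We shall show that, if a linked class satisfies none of the three, then some intersection of its constraints conceals an either-or constraint.

A *node* is a pair $(s,\alpha)$ with $s\in(0,1)$ and $\alpha\in\{+,-\}$. A *disjunction* with nodes $(s,\alpha)$ and $(s',\alpha')$ is a finite system with two distinguished variables $y,y'$, possibly the same, whose *slacks*

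$$d=\alpha(s-y),\qquad d'=\alpha'(s'-y')$$

have the following properties. Every solution satisfies $d\ge0$, $d'\ge0$, and $dd'=0$, and each slack is positive at some solution.

**Lemma 4.1.** Let $\mathcal F$ be smooth and have no disjunction. Let $t_1,\ldots,t_m$ be terms, let $\bar x\in(0,1)^n$, and suppose that $\nabla t_j(\bar x)\xi=0$ for all $j$. Then there is a $z\in E^n$ such that

$$\nabla t_j(\bar x)z\le\xi^T\nabla^2t_j(\bar x)\xi,\qquad j=1,\ldots,m.$$

The central step converts these conditions on separate systems into a single scale.

**Lemma 4.2.** Let $\mathcal F$ be linked and have no disjunction, and suppose that both $(+,+)$ and $(-,-)$ occur. Then there is a bounded Borel function $\kappa$ on $(0,1)$ such that

$$\sum_i\partial_if(x)\,\kappa(x_i)\,\xi_i^2\le\xi^T\nabla^2f(x)\xi \tag{K}$$

whenever $f\in\mathcal F$, $x$ is interior, and $\nabla f(x)\xi=0$. Moreover, (a) holds with $\varphi'(s)=\exp\int_0^s\kappa$.

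**Lemma 4.3.** Let $\mathcal F$ be smooth. If $(+,+)$ does not occur and (b) fails, there is a disjunction with two negative nodes. If $(-,-)$ does not occur and (c) fails, there is one with two positive nodes.

These lemmas lead to the second converse theorem.

**Theorem 4.1.** A linked smooth class is exact iff it satisfies (a), (b), or (c). In particular, every stable linked smooth class satisfies (a), (b), or (c).

Outside the two lattice cases, stability itself can be characterized. Recall that a quasiconvex function is *explicitly* quasiconvex if $f(v)<f(u)$ implies $f<f(u)$ on the open segment between $u$ and $v$.

**Theorem 4.2.** Let $\mathcal F$ be a linked smooth class satisfying neither (b) nor (c). Then $\mathcal F$ is stable iff there is one scale in which every member is explicitly quasiconvex on the interior of its cube.

For such classes, therefore, the sufficient condition in Theorem 3.3 of Ref. 1 is also necessary, up to a change of scale and behavior on the boundary. Two examples, verified in the Appendix, show the roles of the hypotheses.

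**Example 4.1.** On $[1,2]$, the class $\{\pm x,\ x-2y,\ -x^2-y^2\}$ is linked and stable. It satisfies (b) but not (a). Hence the lattice cases cannot be omitted.

**Example 4.2.** On $[-1,1]$, the class $\{\pm x,\ x^2y^2\}$ is stable and satisfies none of (a), (b), (c). Hence the linking condition cannot be omitted.

## 5. Complexity

The disjunctions that destroy exactness also make computation hard.

**Theorem 5.1.** Let $\mathcal F$ be a finite, linked, smooth class in which some member has three nonzero partial derivatives at one point.

(i) If (a), (b), or (c) holds, then $Q(\mathcal F,\epsilon)$ is solvable in polynomial time for every $\epsilon>0$.

(ii) Otherwise, $Q(\mathcal F,\epsilon)$ is NP-hard for some $\epsilon>0$.

Thus, unless P = NP, the linear relaxation solves every class of this kind that can be solved in polynomial time at all fixed tolerances.

If no partial derivative vanishes, the linking and three-derivative hypotheses can be removed. The result parallels Schaefer's theorem, with convexity in the place of linear equations modulo 2.

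**Corollary 5.1.** Let $\mathcal F$ be a finite smooth class in which no first partial derivative of a member vanishes anywhere. If (a), (b), or (c) holds, or if every member has at most two arguments, then $Q(\mathcal F,\epsilon)$ is solvable in polynomial time for every $\epsilon>0$. Otherwise, it is NP-hard for some $\epsilon>0$.

**Example 5.1.** For $p,q>0$, consider $\{\pm x,\ x^p+y^p+z^p,\ -x^q-y^q\}$ on $[1,2]$. If $q\le p$, this class is stable. If $q>p$, it is unstable, and approximate feasibility is NP-hard.

We do not classify the complexity of general unlinked classes, or of nonmonotone classes having at most two nonzero partial derivatives at each point. Nor do we determine which classes satisfying (b) or (c) are stable.

## 6. Unions of Intersections

Reference 1 also allows unions. For finitely many finite systems $g^j$ in the same variables, the closure property reads

$$\operatorname{cl}\bigcup_j\sigma^0(g^j)=\bigcup_j\sigma(g^j).$$

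Let $D$ again be any compact metric space. Call $\mathcal F$ *stable under unions* if this equality holds whenever its left side is nonempty and each constraint $f(\cdot)\le b$ that appears has $b>\min f$.

**Theorem 6.1.** Suppose that $\mathcal F$ has a nonconstant member. Then $\mathcal F$ is stable under unions iff it is stable and there is an $e\in D$ such that $(e,\ldots,e)$ minimizes every member.

For increasing functions on an interval, $e$ is the left endpoint. The theorem shows that this feature of the isotonic case is shared by every class that is stable under unions.

## 7. Appendix

**Proof of Lemma 3.1.** **(i)** *Equalizing terms.* We first prove the following claim. Let $g$ be a finite $G$-invariant system with a strict solution, let $T$ be a finite set of terms, and let $\epsilon>0$. Then there is an $x\in\sigma(g)$ at which each term in $T$ differs by at most $\epsilon$ from each of its images under $G$.

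Let $t_1,\ldots,t_q$ be the orbit of one term, and put

$$c=\min_{x\in\sigma(g)}\max_l t_l(x),\qquad K=\{x\in\sigma(g)\mid t_l(x)\le c\text{ for all }l\}.$$

The set $K$ is nonempty and invariant. Suppose that some $t_l$ is less than $c$ somewhere on $K$. By invariance, this is then true of every $t_l$.

Let $g^l$ consist of $g$ and $t_1-c,\ldots,t_l-c$. If $l<q$ and $g^l$ has a strict solution, stability gives $K\subset\operatorname{cl}\sigma^0(g^l)$. Approximating a point of $K$ at which $t_{l+1}<c$, we obtain a strict solution of $g^{l+1}$. By induction from $g^0=g$, the system $g^q$ has a strict solution, contrary to the definition of $c$. Hence every $t_l$ equals $c$ throughout $K$.

Now adjoin the constraints $t_l\le c+\delta$ to $g$. For small $\delta>0$, all solutions of the new system satisfy $|t_l-c|\le\epsilon/2$, by compactness. The new system is invariant. It has a strict solution, because $K\subset\operatorname{cl}\sigma^0(g)$. Repeating the construction for the other terms in $T$ proves the claim.

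**(ii)** *Equalizing variables.* Let $g$ be as in the lemma, let $r$ be the largest number of arguments of a function used in $g$, and let $\epsilon>0$. Choose $\delta>0$ so that moving all arguments by at most $\delta$ changes each of these functions by at most $\epsilon$. By compactness, there is an $N$ such that any list of $N$ points of $D^n$ includes $r$ that are within $\delta$ of one another.

Form $N$ copies of $g-\epsilon$ in disjoint blocks of variables $x^1,\ldots,x^N$. This system has a strict solution, and it is invariant under $G^N$ acting separately on the blocks. Apply the claim to all terms formed from the functions of $g$ and these $Nn$ variables. We obtain $x^1,\ldots,x^N\in\sigma(g-\epsilon)$. After renumbering, $x^1,\ldots,x^r$ are within $\delta$ of one another.

Let $\rho(i)$ be a fixed representative of the orbit of $i$, and put $y_i=x^1_{\rho(i)}$. For a constraint $f(x_{i_1},\ldots,x_{i_p})\le b$ of $g$,

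$$\begin{aligned}
f(y_{i_1},\ldots,y_{i_p})&\le f(x^1_{\rho(i_1)},\ldots,x^p_{\rho(i_p)})+\epsilon\\
&\le f(x^1_{i_1},\ldots,x^p_{i_p})+2\epsilon\\
&\le f(x^1_{i_1},\ldots,x^1_{i_p})+3\epsilon\le b+4\epsilon .
\end{aligned}$$

The second inequality holds because the arguments lie in different blocks, so one element of $G^N$ moves them all as required. Thus $y$ is constant on orbits and solves $g-4\epsilon$. Let $\epsilon\to0$ and take a limit point.

**Proof of Lemma 3.2.** By compactness, it suffices to treat a finite system $g$ with a relaxed solution. Given $\epsilon>0$, choose a finite set $A\subset D$ and a Borel map $D\to A$ which, applied coordinatewise, changes each function of $g$ by at most $\epsilon$. The images of the measures form a relaxed solution of $g-\epsilon$ carried by $A$ and its powers.

Such relaxed solutions form a polytope with integer data. Hence there is one in which all masses are multiples of $1/k$, for some $k$. Write each measure as a list of $k$ points, and let $x_i$ be the mean of the list for $\mu_i$.

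Consider a constraint $f(x_{i_1},\ldots,x_{i_r})\le b$, with list $u^1,\ldots,u^k$. The $l$th coordinates of these points are a rearrangement of the list for $\mu_{i_l}$. Therefore

$$f(x_{i_1},\ldots,x_{i_r})=f(m(u^1,\ldots,u^k))\le b+\epsilon .$$

Since $\epsilon$ is arbitrary, $g$ has a solution.

**Proof of Theorem 3.1.** We use the standard device of treating the values of an operation as unknowns (see Ref. 14). Fix $k$, a finite set $A\subset D$, and a finite subclass. Introduce a variable $m(a)$ for each $a\in A^k$, and impose

$$f(m(u^1,\ldots,u^k))\le\max_jf(u^j)$$

for all $f$ in the subclass and all $u^1,\ldots,u^k\in A^r$. This is a finite system, and $m(a)=a_1$ solves it. It is invariant under the group that permutes the $k$ entries of $a$. By Lemma 3.1, it has a symmetric solution.

Thus any finitely many of the conditions defining a mean can be met. Each condition defines a closed subset of the compact space $D^{D^k}$, so a mean of order $k$ exists. Lemma 3.2 gives exactness.

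**Proof of Theorem 3.2.** Choose a finite set $A\subset D$ such that rounding to $A$ changes each member by at most $\epsilon/4$. Tabulate the members on tuples from $A$ by rational numbers, with error at most $\epsilon/4$. For a constraint with right-hand side $b$, allow the tuples whose tabulated value is at most $b+\epsilon/2$.

The relaxation restricted to $A$ and to the allowed tuples is a linear program of polynomial size. If $g$ has a solution, rounding shows that this program is feasible. If the program is feasible, then $g-\epsilon$ has a relaxed solution, and hence a solution.

**Proof of Lemma 4.1.** The absence of disjunctions has the following consequence.

**(I)** *The values in $(0,1)$ taken by one variable on the solutions of a finite system form an interval.*

Otherwise, by compactness, the variable takes two values $s<s'$ in $(0,1)$ and none between them. Adjoining the bounds $s\le y\le s'$ then gives a disjunction with slacks $y-s$ and $s'-y$.

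Write $n_j=\nabla t_j(\bar x)$ and $H_j(\zeta)=\zeta^T\nabla^2t_j(\bar x)\zeta$. If the lemma fails, Farkas' lemma gives $\lambda\ge0$ with

$$\sum\lambda_jn_j=0,\qquad\sum\lambda_jH_j(\xi)<0 .$$

We may take $\lambda$ on an extreme ray of the cone $\{\lambda\ge0\mid\sum\lambda_jn_j=0\}$, with $\sum\lambda_j=1$. Discard the terms with $\lambda_j=0$. By extremality, every linear relation among the remaining $n_j$ is a multiple of $\lambda$. Hence the map $w\mapsto(n_jw)_j$ has range $\lambda^\perp$.

Put $H=\sum\lambda_jH_j$ and $T=\bigcap_j\ker n_j$. Among the $\zeta\in T$ with $H(\zeta)<0$, choose one with the fewest nonzero coordinates. We may assume that $H(\zeta)=-4$ and $\zeta_1\ne0$. The vector with entries $-2-\frac12H_j(\zeta)$ is orthogonal to $\lambda$, so there is a $w$ with

$$n_jw+\tfrac12H_j(\zeta)=-2\qquad\text{for all }j.$$

For small $\tau>0$, consider the system

$$t_j(x)\le t_j(\bar x)-\tau^2\ \text{ for all }j,\qquad|x_i-\bar x_i-\tau^2w_i|\le\tau|\zeta_i|\ \text{ for all }i.$$

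By Taylor's formula, both points $\bar x\pm\tau\zeta+\tau^2w$ solve it. By (I), it has a solution $\bar x+\tau\eta^\tau+\tau^2w$ with $\eta^\tau_1=0$. The bounds give $|\eta_i^\tau|\le|\zeta_i|$.

Let $\eta$ be a limit point of $\eta^\tau$ as $\tau\to0$. Expansion to first order gives $n_j\eta\le0$. Since $\sum\lambda_jn_j=0$ and every $\lambda_j>0$, we have $\eta\in T$. Expansion of $\sum\lambda_jt_j$ to second order gives $H(\eta)\le-2$. But $\eta$ has fewer nonzero coordinates than $\zeta$, a contradiction.

**The Graph of Nodes.** Draw an arc from $(s,\alpha)$ to $(s',\alpha')$ if some section has sign $(\alpha,-\alpha')$ at $(s,s')$. In a linked class, the following hold.

**(G1)** Each node reaches every node of its own sign, itself included, along one or two arcs that come from links. Consequently, any path can be replaced by a path with the same ends whose first arc comes from a link.

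**(G2)** If $(\alpha,\alpha)$ occurs, each node of sign $\alpha$ reaches every node.

For (G1), note that exchanging the arguments of a link of sign $(+,-)$ gives one of sign $(-,+)$. For (G2), combine (G1) with an arc that changes the sign.

**Proof of Lemma 4.2.** **(i)** *A linear system.* Consider the following inequalities for an unknown function $z:(0,1)\times E^1\to E^1$:

$$\sum_i\partial_if(x)\,z(x_i,\xi_i)\le\xi^T\nabla^2f(x)\xi . \tag{L}$$

There is one inequality for each $f\in\mathcal F$, interior point $x$, and vector $\xi$ with $\nabla f(x)\xi=0$.

Any finitely many of them have a common solution. To see this, introduce one variable for each distinct pair $(s,h)=(x_i,\xi_i)$ that appears. Give this variable the base value $s$ and the direction $h$. For each inequality, form the term that applies $f$ to the variables indexed by $(x_1,\xi_1),\ldots,(x_r,\xi_r)$. Lemma 4.1, applied to these terms, supplies the numbers $z(s,h)$.

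**(ii)** *Quadratic bounds.* Suppose for the moment that $z$ solves all of (L). The members $\pm x$ force $z(s,0)=0$. For $a\ne0$, the function

$$z^a(s,h)=a^{-2}z(s,ah)$$

is also a solution, and convex combinations of solutions are solutions. Replacing $z$ by the average of $z(s,h)$ and $z(s,-h)$, we may assume that $z$ is even in $h$. Put $\psi(s,h)=z(s,h)/h$ for $h>0$. Below, $C$ denotes constants independent of $z$ and $h$.

Let a section with gradient $(n_1,n_2)$ give an arc from $(s,\alpha)$ to $(s',\alpha')$. In (L), use the direction $h(1,-n_1/n_2)$, with zeros in the fixed arguments. Dividing by $|n_1|h$ and putting $a=|n_1/n_2|$, we obtain

$$\alpha\psi(s,h)\le\alpha'\psi(s',ah)+Ch,\qquad h>0. \tag{M}$$

Inequalities of this form compose along paths. By (G2), (M) therefore holds for every ordered pair of nodes, with $a>0$ and $C$ depending only on the pair. In particular, at $s_*=1/2$ there are $a,a'>0$ such that

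$$\psi(s_*,h)+\psi(s_*,ah)\le Ch,\qquad\psi(s_*,h)+\psi(s_*,a'h)\ge-Ch .$$

Define another even solution by

$$Z=\frac{z+az^a+a'z^{a'}+aa'z^{aa'}}{(1+a)(1+a')}.$$

Then

$$(1+a)(1+a')\frac{Z(s_*,h)}h=\psi(s_*,h)+\psi(s_*,ah)+\psi(s_*,a'h)+\psi(s_*,aa'h).$$

Pairing the four summands by the ratio $a$ gives an upper bound $Ch$. Pairing them by the ratio $a'$ gives a lower bound $-Ch$. Now apply (M) to $Z$, from $(s,+)$ to $(s_*,+)$ and from $(s,-)$ to $(s_*,-)$. This yields

$$|Z(s,h)|\le C(s)h^2, \tag{N}$$

where the finite number $C(s)$ does not depend on $z$.

Each instance of (L) or (N) for $Z$ has been deduced from finitely many instances of (L) for the original $z$. Hence, by (i), any finitely many of the inequalities (L) and (N) have a common solution, without the temporary supposition. Tychonoff's theorem, applied to the product of the intervals $[-C(s)h^2,C(s)h^2]$, shows that they all have a common solution.

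**(iii)** *The function $\kappa$.* The solutions of (L) and (N) form a nonempty compact convex set in the product topology. The maps $z\mapsto z^a$, $a\neq0$, preserve this set, commute, and are continuous and linear. By the Markov–Kakutani theorem, they have a common fixed point. It has the form $z(s,h)=\kappa(s)h^2$, so $\kappa$ satisfies (K).

Apply (K) at $(s,1/2)$ to a link whose first sign is $\alpha$. The first derivatives of a link are bounded away from zero on $D^2$, so this bounds $\alpha\kappa(s)$ from above, uniformly in $s$. Both values of $\alpha$ are available. Hence $\kappa$ is bounded.

Let $\kappa^*$ be the upper semicontinuous envelope of $\kappa$. Given $x,\xi$ as in (K) with $\nabla f(x)\ne0$, choose $x^k\to x$ such that $\kappa(x^k_i)\to\kappa^*(x_i)$ for each $i$. The projections of $\xi$ onto $\ker\nabla f(x^k)$ converge to $\xi$. Passing to the limit gives (K) for $\kappa^*$. If $\nabla f(x)=0$, then (K) does not involve $\kappa$. We may therefore replace $\kappa$ by the Borel function $\kappa^*$. The formula in the lemma now defines a scale $\varphi$.

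**(iv)** *Maxima along segments.* Fix $f\in\mathcal F$ and interior points $u,v$. Define the $\varphi$-segment $x(\tau)$, $0\le\tau\le1$, by

$$\varphi(x_i(\tau))=(1-\tau)\varphi(u_i)+\tau\varphi(v_i),$$

and put $F(\tau)=f(x(\tau))$. We claim that, if $\max F$ exceeds both $F(0)$ and $F(1)$, then $\max F$ is a critical value of $f$.

Each $x_i$ is constant or bi-Lipschitz. Its derivative is Lipschitz, and $\ddot x_i=-\kappa(x_i)\dot x_i^2$ almost everywhere. Thus $F'$ is Lipschitz and, almost everywhere,

$$F''=\dot x^T\nabla^2f(x)\dot x-\sum_i\partial_if(x)\kappa(x_i)\dot x_i^2 .$$

Let $\tau_0$ be the last maximizer, and suppose that $\nabla f(x(\tau_0))\ne0$. Near $\tau_0$, the vector $\dot x$ is within a constant multiple of $|F'|$ of its projection onto $\ker\nabla f(x)$. The displayed quadratic form has bounded coefficients, and it is nonnegative on that kernel by (K). Hence $F''\ge-C|F'|$ almost everywhere near $\tau_0$.

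It follows that $e^{-C\tau}F'$ is nondecreasing on any nearby interval on which $F'<0$. Since $F'(\tau_0)=0$, we have $F'\ge0$ just to the right of $\tau_0$. This contradicts the choice of $\tau_0$ and proves the claim.

**(v)** *Quasiconvexity.* Let $K$ be the set of points $x$ with $u\wedge v\le x\le u\vee v$ and $f(x)\le\max\{f(u),f(v)\}$. We show first that $K$ is connected. Otherwise, split it into two nonempty disjoint compact sets, and take a point from each so that their $\ell_1$-distance is minimal. Any other point of the box spanned by these two is strictly closer to both, so it is not in $K$. Restricting $K$ to that box gives a system with exactly two solutions, both interior, contrary to (I).

Let $b>\max\{f(u),f(v)\}$ be a number that is not a critical value of $f$ on the open cube. For $y\in K$, let $M(y)$ be the maximum of $f$ on the $\varphi$-segment from $u$ to $y$. The function $M$ is continuous, $M(u)<b$, and $M$ never equals $b$, by (iv). Hence $M(v)<b$.

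By Sard's theorem, $b$ can be taken arbitrarily close to $\max\{f(u),f(v)\}$. This proves quasiconvexity in the scale $\varphi$ on the open cube. Continuity extends it to the closed cube.

**Proof of Lemma 4.3.** The substitution $x\mapsto1-x$ exchanges the two assertions, so we prove the first. By hypothesis, each member has at most one positive partial derivative at each interior point.

Since (b) fails, there are $f$ and interior points $u,v$ such that $w=u\vee v$ satisfies $f(w)>\max\{f(u),f(v)\}$. By Sard's theorem, we can choose $b$ strictly between these two numbers so that, for every nonempty index set $J$, it is a regular value of the restriction of $f$ to

$$\{x\in(0,1)^r\mid x_j=w_j\text{ for }j\notin J\}.$$

We claim that, for each interior $y\le w$ with $f(y)\le b$, there is a $z$ with $y\le z\le w$ and $f(z)\le b$ that differs from $w$ in exactly one coordinate.

Let $z$ maximize $\sum z_i$ subject to $y\le z\le w$ and $f(z)\le b$. The set $J=\{i\mid z_i<w_i\}$ is nonempty. Maximality gives $f(z)=b$ and $\partial_if(z)\ge0$ for $i\in J$. By the choice of $b$, we have $\partial_if(z)>0$ for some $i\in J$. All other partial derivatives are then nonpositive in a neighborhood of $z$. If $J$ contained another index $j$, we could raise $z_j$ without raising $f$. Hence $J=\{i\}$, as claimed.

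Applied to $u$ and to $v$, the claim gives coordinates $i$ and $j$ with $u_i<w_i$ and $v_j<w_j$. These coordinates are distinct, since $w=u\vee v$. Let $p$ be the section in these two arguments, with the others fixed as in $w$. Put

$$s=\max\{\tau\le w_i\mid p(\tau,w_j)\le b\},\qquad s'=\max\{\tau\le w_j\mid p(w_i,\tau)\le b\}.$$

Then $u_i\le s<w_i$ and $v_j\le s'<w_j$. The system

$$p(y,y')\le b,\qquad s\le y\le w_i,\qquad s'\le y'\le w_j$$

has the solutions $(s,w_j)$ and $(w_i,s')$. By the claim and the maximality of $s$ and $s'$, it has no solution with both $y>s$ and $y'>s'$. It is therefore a disjunction with nodes $(s,-)$ and $(s',-)$.

**Construction of Clauses.** Let $\mathcal F$ be linked. We use a disjunction as a Boolean variable, and its slacks $d,d'$ as the two literals. For each disjunction, fix two *reference solutions*, one with $d>0$ and one with $d'>0$.

Let $k$ be 2 or 3, and let a section $q$ have sign $(\beta_1,\ldots,\beta_k)$ at an interior point $c$. Take $k$ disjunctions in disjoint variables, and choose one slack from each. Suppose that the node of the $j$th chosen slack reaches $(c_j,\beta_j)$. We construct a finite system, called a *clause*, which contains these disjunctions and has two properties.

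**(C1)** At every solution, some chosen slack is positive.

**(C2)** Every selection of reference solutions that makes some chosen slack positive extends to a solution.

For each $j$, take a path $(s_0,\alpha_0),\ldots,(s_L,\alpha_L)$ from the chosen node to $(c_j,\beta_j)$. Let $p_1,\ldots,p_L$ be the sections giving its arcs. By (G1), we may assume that $p_1$ is a link. Let $y_0$ be the variable of the chosen slack, introduce new variables $y_1,\ldots,y_L$, and put $d_l=\alpha_l(s_l-y_l)$. Impose

$$0\le d_l\le\delta,\qquad p_l(y_{l-1},y_l)\le p_l(s_{l-1},s_l),\qquad l=1,\ldots,L.$$

The fixed arguments of sections are represented by further variables, fixed by bounds.

If $\delta$ is small, then $p_l$ is strictly decreasing in $d_{l-1}$ and strictly increasing in $d_l$ over the permitted ranges. No restriction on the size of $d_0$ is needed, because $p_1$ is a link. Hence, if $d_0=0$, the only solution is $d_1=\cdots=d_L=0$. If $d_0>0$, positive values of $d_1,\ldots,d_L$ can be chosen successively.

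Finally, let $Y$ be the vector of last variables of the $k$ paths, and impose

$$q(Y)\le q(c)-\eta .$$

For small $\delta$, the function $q$ is strictly decreasing in the last slack of each path. Thus (C1) holds for every $\eta>0$. There are only finitely many selections in (C2), so (C2) holds for small $\eta>0$.

**Proof of Theorem 4.1.** **(i)** *Sufficiency.* In cases (a), (b), and (c), respectively,

$$\varphi^{-1}\Bigl(\frac1k\sum_j\varphi(s_j)\Bigr),\qquad\max_js_j,\qquad\min_js_j$$

are means of order $k$. Apply Lemma 3.2.

**(ii)** *Necessity.* Suppose that (a), (b), and (c) all fail. We first show the following.

**(D)** *For each sign $\beta$, there is a disjunction both of whose nodes reach every node of sign $\beta$.*

Some disjunction exists: use Lemma 4.2 if both $(+,+)$ and $(-,-)$ occur, and Lemma 4.3 otherwise. If $(-\beta,-\beta)$ occurs, any disjunction satisfies (D), by (G1) and (G2). If it does not occur, Lemma 4.3 gives a disjunction with two nodes of sign $\beta$, and (G1) applies.

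Now take a link $q$, of sign $(\beta_1,\beta_2)$, and disjunctions $A$ and $B$ in disjoint variables, given by (D) for $\beta_1$ and $\beta_2$. Form all four clauses that use one slack of $A$ and one of $B$. The clauses share the variables of $A$ and $B$ and no others.

The resulting system has no solution. At a solution, one slack of $A$ and one of $B$ would vanish, contrary to (C1) for the corresponding clause.

It does have a relaxed solution. For each clause, (C2) gives one solution in which only the first chosen slack is positive and one in which only the second is. Give each the weight $1/2$, and take the induced measures for the variables and constraints of that clause. Every clause then gives equal weight to the two reference solutions of $A$, and likewise of $B$. The measures therefore agree on the shared variables. Hence $\mathcal F$ is not exact.

The last assertion of the theorem follows from Theorem 3.1.

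**Proof of Theorem 4.2.** **(i)** *Necessity.* Theorem 4.1 gives a scale in which all members are quasiconvex. Work in that scale, and let $u,v$ be interior points with $f(v)<f(u)$. The interior points at which $f<f(u)$ form an open convex set containing $v$. By stability, $u$ is in its closure. Hence the open segment between $u$ and $v$ lies in the set.

**(ii)** *Sufficiency.* Work in the given scale. Let $x$ be a solution of a finite system, and let $y$ be a strict solution, which we may take to be interior. For a constraint $g_\gamma$, put $F(\tau)=g_\gamma((1-\tau)y+\tau x)$. Then $F(0)<0$, and $F\le0$ by quasiconvexity and continuity.

Let $0<\tau<\tau'<1$. If $F(\tau')>F(0)$, explicit quasiconvexity gives $F(\tau)<F(\tau')\le0$. Otherwise, $F(\tau)\le F(0)<0$. Thus the open segment consists of strict solutions, and $x$ is a limit of them.

**Proof of Theorem 5.1.** Part (i) follows from Theorems 4.1 and 3.2.

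For (ii), choose a section $q$ of three variables that has a sign $(\beta_1,\beta_2,\beta_3)$ at an interior point. Two of these signs are equal, say to $\beta$, so $(\beta,\beta)$ occurs. By (D) and (G2), there is a disjunction both of whose nodes reach every node. From $q$ and three copies of this disjunction, construct the eight possible clauses.

At every solution of a clause, some chosen slack is strictly greater than the other slack of the same disjunction, by (C1). This is an open condition. Hence there is a rational $\epsilon>0$ such that it still holds, in all eight clauses, when the right-hand sides are raised by $2\epsilon$. Round each of the finitely many right-hand sides upward to a rational number, by less than $\epsilon$.

Given an instance of 3-SAT, take one copy of the disjunction for each Boolean variable. For each Boolean clause, attach the corresponding clause with new auxiliary variables. This produces a system $g$ in polynomial time.

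If the instance is satisfiable, then $\sigma(g)\ne\varnothing$ by (C2). Conversely, given a point of $\sigma(g-\epsilon)$, declare a Boolean variable true iff its slacks satisfy $d>d'$. By the choice of $\epsilon$, every Boolean clause is satisfied. Hence $Q(\mathcal F,\epsilon)$ is NP-hard.

**Proof of Corollary 5.1.** In cases (a), (b), and (c), the means in the proof of Theorem 4.1 exist whether or not the class is linked. Lemma 3.2 and Theorem 3.2 then apply.

If every member has at most two arguments, we use the threshold encoding in Ref. 15. Take the finite set $A$ and the allowed tuples from the proof of Theorem 3.2. Introduce Boolean variables for the statements $x_i\ge a$, $a\in A$, with the implications given by the order, and require the statement for the least $a$. For each tuple that is not allowed, forbid the orthant with that vertex in which the function increases. This takes one Boolean clause with at most two literals.

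A rounded solution has $f\le b+\epsilon/4$, whereas $f>b+\epsilon/4$ on a forbidden orthant. Conversely, every allowed tuple has $f\le b+\epsilon$. Thus 2-SAT solves $Q(\mathcal F,\epsilon)$.

Consider the remaining case. A function that decreases in all its arguments but at most one satisfies the inequality in (b). Since (b) fails, some member increases in two arguments, which gives a link of sign $(+,+)$. Since (c) fails, there is also a link of sign $(-,-)$. Some member has at least three arguments, so Theorem 5.1 applies.

**Proof of Theorem 6.1.** **(i)** *Sufficiency.* The point $(e,\ldots,e)$ strictly solves every $g^j$. Hence each $g^j$ has the closure property, and so does their finite union.

**(ii)** *Necessity.* A strictly feasible system has $b>\min f$ in each constraint, so $\mathcal F$ is stable. If no $e$ exists, compactness gives members $f_1,\ldots,f_m$ with

$$c=\min_{s\in D}\max_j\,[f_j(s,\ldots,s)-\min f_j]>0 .$$

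Let $g^1$ consist of the constraints $f_j(x_0,\ldots,x_0)\le\min f_j+c$. It has a solution $s$ but no strict solution. Let $g^2$ be $f(x_1,\ldots,x_r)\le b$, where $f$ is nonconstant and $\min f<b<\max f$. If $u$ maximizes $f$, then $(s,u)$ lies in $\sigma(g^1)$ but not in the closure of the nonempty set $\sigma^0(g^1)\cup\sigma^0(g^2)$. Hence $\mathcal F$ is not stable under unions.

**Verification of the Examples.** To prove stability in Examples 4.1 and 4.2, let $x$ be a solution and $y$ a strict solution of a finite system. We may assume that $y_i\ne x_i$ for all $i$. For an index set $J$ and a small $\theta>0$, put

$$\xi_i=\operatorname{sign}(y_i-x_i)\ \text{ for }i\in J,\qquad\xi_i=\theta(y_i-x_i)\ \text{ for }i\notin J .$$

A short step in the direction $\xi$ stays in $D^n$ and makes every active bound strict. It suffices to show that the other active constraints have negative derivatives in this direction.

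In Example 4.1, take $J=\{i\mid y_i>x_i\}$. An active constraint on $-x_i^2-x_j^2$ has $i$ or $j$ in $J$, so its derivative is negative for small $\theta$. An active constraint on $x_i-2x_j$ has $y_i-x_i<2(y_j-x_j)$. If $j\in J$, its derivative is at most $-1$. If $j\notin J$, then $i\notin J$, and its derivative is $\theta[(y_i-x_i)-2(y_j-x_j)]<0$.

In Example 4.2, take $J=\{i\mid x_i(y_i-x_i)<0\}$. An active constraint on $x_i^2x_j^2$ has $x_i^2x_j^2>y_i^2y_j^2$. Hence $x_ix_j\ne0$, and $i$ or $j$ is in $J$. Its derivative is therefore negative for small $\theta$. The zero set of $x^2y^2$ is a cross, which is closed under neither lattice operation and is convex in no scale.

Next, suppose that (a) holds for a class, and let $s$ be an interior point at which $\varphi'$ is differentiable. Then (K) holds at $(s,\ldots,s)$ with $\kappa(s)=\varphi''(s)/\varphi'(s)$. Otherwise, $f$ would have a strict local maximum on a $\varphi$-segment through that point.

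In Example 4.1, the member $x-2y$ with $\xi=(2,1)$ requires $\kappa(s)\le0$. The member $-x^2-y^2$ with $\xi=(1,-1)$ requires $\kappa(s)\ge1/s$. Hence (a) fails. Condition (b) holds because each member decreases in all its arguments but at most one, and $x-2y$ is a link.

The class of Example 5.1 is linked and satisfies neither (b) nor (c). If $q\le p$, Theorem 4.2 applies with $\varphi(s)=s^q$. On the other hand, (K) with $\xi=(1,-1)$ and $\xi=(1,-1,0)$ requires

$$(q-1)/s\le\kappa(s)\le(p-1)/s .$$

Thus (a) fails if $q>p$, and Theorems 4.1 and 5.1 apply.
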